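# A Short Proof of the Convergence Theorem for Monte Carlo Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Thrun and Langford for Monte Carlo hidden Markov models. The theorem says that one Monte Carlo iteration of Baum-Welch approaches the exact iteration, provided that the relative error of the density trees vanishes. The original argument passes first-order errors through seven lemmas. We instead write the posteriors as integrals over state paths, where every approximation appears as one more factor in a nonnegative integrand. Counting these factors proves the theorem, with an explicit bound that includes errors made in the middle of an iteration. As a supplement, we show that the hypothesis on the trees holds automatically for positive continuous densities on a box.

**Keywords:** Baum-Welch, density trees, EM, hidden Markov models, Monte Carlo methods, relative error

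## 1 Introduction

Hidden Markov models are usually trained by the Baum-Welch algorithm [11]. On a continuous state space, its integrals can rarely be evaluated exactly. Thrun and Langford [12] proposed to represent every density in the algorithm by weighted samples and density trees, and called the result a *Monte Carlo hidden Markov model* (MCHMM). Their main result, the MCHMM Convergence Theorem [12, Theorem 4], compares one iteration of this method with one exact iteration.

The original proof follows the algorithm variable by variable. It develops differentiation rules for errors and applies them to four auxiliary variables and three outputs (Lemmas 3 to 9 of [12]). The resulting bounds hold to first order. Higher-order terms, and errors that arise after the iteration has begun, are treated informally.

This paper presents a proof that needs no lemmas, derivatives or error recursions. Its only tool is that a bounded factor can be taken out of an integral of a nonnegative function.

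Like the proof in [12], ours concerns the iteration that approximates the Baum-Welch equations. The pseudocode printed in [12] departs from those equations in two places, and the theorem is false for that pseudocode taken literally. We also do not claim the corollary in [12] about convergence to a local maximum. Section 5.3 explains both points.

Sections 2 and 3 define the exact and the Monte Carlo iteration. Section 4 contains the theorem and its entire proof. Section 5, on which that proof does not depend, verifies the hypothesis for the sampling algorithm. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Generalized Hidden Markov Models

A *generalized hidden Markov model* (GHMM) has a continuous state space $X$ and observation space $B$. It is specified by an initial density $\pi(x)$, a transition density $\mu(y\mid x)$, and an observation density $\nu(b\mid x)$. Fix data $O_1,\dots,O_T$ with $T\ge2$. Let $\mathcal O$ be the set of observed values, and abbreviate $\nu_t(x)=\nu(O_t\mid x)$.

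The E-step computes

$$\alpha_1(x)=\pi(x)\nu_1(x),\qquad \alpha_t(x)=\nu_t(x)\int\alpha_{t-1}(y)\,\mu(x\mid y)\,dy, \tag{1}$$

$$\beta_T(x)=1,\qquad \beta_t(x)=\int\mu(y\mid x)\,\nu_{t+1}(y)\,\beta_{t+1}(y)\,dy, \tag{2}$$

$$\gamma_t(x)\propto\alpha_t(x)\beta_t(x),\qquad \xi_t(x,y)\propto\alpha_t(x)\,\mu(y\mid x)\,\nu_{t+1}(y)\,\beta_{t+1}(y), \tag{3}$$

where $\gamma_t$ and $\xi_t$ are normalized to have integral 1. The M-step forms the expected counts

$$P(x,y)=\sum_{t<T}\xi_t(x,y),\qquad Q(x,b)=\sum_{t:\,O_t=b}\gamma_t(x)\quad(b\in\mathcal O), \tag{4}$$

and returns

$$\pi^+=\gamma_1,\qquad \mu^+(y\mid x)=\frac{P(x,y)}{\int P(x,y')\,dy'},\qquad \nu^+(b\mid x)=\frac{Q(x,b)}{\sum_{b'\in\mathcal O}Q(x,b')}. \tag{5}$$

The denominators equal $\sum_{t<T}\gamma_t(x)$ and $\sum_{t\le T}\gamma_t(x)$. Thus these are Equations (9)–(17) of [12], with the standard indexing of [11] and with $\beta_{t+1}$ evaluated at the successor state. Starting from $\alpha_1=\pi$ or $\alpha_0=\pi$, both of which occur in [12], only changes the number of factors counted below.

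As in [12], the exact step is assumed to be well defined: its integrals are finite and the likelihood is positive. We consider (5) wherever the denominators are positive.

The *weight* of a state path is the following product of $2T$ factors:

$$W(x_1,\dots,x_T)=\pi(x_1)\prod_{t<T}\mu(x_{t+1}\mid x_t)\prod_{t\le T}\nu_t(x_t). \tag{6}$$

Substituting (1) and (2) into (3) gives a familiar description of its right-hand sides. They are the integrals of $W$ over all coordinates except $x_t$, and over all except $(x_t,x_{t+1})$, respectively.

## 3 Monte Carlo HMMs

An MCHMM iteration evaluates (1)–(5) in the same order, but stores approximations built from $N$ samples. We allow this for the three inputs and for every function computed in (1)–(5), apart from the constant $\beta_T$. Hats denote stored functions.

The *target* of a stored function is the function it was built to represent. For an input, this is the input itself. Otherwise it is the defining formula, evaluated on the functions *already stored*. For instance, the target of $\hat\alpha_t$ is

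$$\hat\nu_t(x)\int\hat\alpha_{t-1}(y)\,\hat\mu(x\mid y)\,dy .$$

An implementation rescales $\alpha_t,\beta_t,P,Q$ to probability densities. These constants cancel in (3) and (5), so Section 4 omits them.

Say that $\hat f$ is *within a factor $c$* of $f\ge0$ if $f/c\le\hat f\le cf$ everywhere. Relative error at most $\eta<1$ gives the factor $1/(1-\eta)$, and the factor $c$ gives relative error at most $c-1$. The assumption of [12], that the relative error of the approximations vanishes, therefore reads:

> **(H)** For every $c>1$, the probability that all stored functions are within a factor $c$ of their targets tends to 1 as $N\to\infty$.

This is a condition on each approximation separately. It does not assume that the targets are close to their exact counterparts.

## 4 Error Analysis and Convergence Results

### 4.1 Convergence of MCHMMs

**Theorem 1 (MCHMM Convergence Theorem).** *Assume (H), and let $\varepsilon,\delta,M>0$. For all sufficiently large $N$, with probability at least $1-\delta$, the inequalities*

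$$|\hat\pi^+(x)-\pi^+(x)|<\varepsilon,\qquad |\hat\mu^+(y\mid x)-\mu^+(y\mid x)|<\varepsilon,\qquad |\hat\nu^+(O_t\mid x)-\nu^+(O_t\mid x)|<\varepsilon$$

*hold simultaneously at all arguments where the respective exact output is at most $M$.*

In particular, the conclusion holds at any given arguments, with no regularity assumption. It holds uniformly over all arguments when the exact outputs are bounded. This is so under the standing assumptions of [12], where densities are positive and Lipschitz on a compact domain.

**Proof.** Choose $c>1$ with $(c^{12T+5}-1)M<\varepsilon$. By (H), for large $N$ the following event has probability at least $1-\delta$: every stored function equals its target times an *error factor*, a function with values in $[1/c,c]$. We work on this event.

Let $e_s$ and $e'_s$ be the error factors of $\hat\alpha_s$ and $\hat\beta_s$, and let $\hat W$ be (6) formed from the stored inputs. The substitution of Section 2 now gives

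$$\hat\alpha_t(x_t)\hat\beta_t(x_t)=\int\hat W(x_1,\dots,x_T)\ \prod_{s=1}^{t}e_s(x_s)\prod_{s=t}^{T-1}e'_s(x_s)\ \prod_{s\ne t}dx_s. \tag{7}$$

The formula for the second right-hand side in (3) is the same, except that $e'_t$ is absent and $x_{t+1}$ is not integrated. In both cases the integrand is $W\ge0$ times at most $3T$ error factors, of which $2T$ sit in $\hat W$. Hence both right-hand sides in (3), and their integrals, are within a factor $c^{3T}$ of their exact values.

In the remaining operations, a sum or integral preserves the exponent of $c$, a quotient doubles it, and storing the result adds one. So the exponent is at most $6T+1$ after (3), at most $6T+2$ after (4), and at most $12T+5$ after (5). Each output $f$ therefore satisfies

$$|\hat f-f|\le(c^{12T+5}-1)\,f, \tag{8}$$

which is less than $\varepsilon$ wherever $f\le M$. □

### 4.2 Errors in the Inputs Only

The explicit estimates of [12] treat the case in which only the inputs are perturbed, say by factors $c_\pi,c_\mu,c_\nu$. Then $\hat W$ is within a factor $\kappa=c_\pi c_\mu^{T-1}c_\nu^{T}$ of $W$. All normalizing constants in (3) equal $\int\hat W$, and they cancel in $\hat\mu^+$ and $\hat\nu^+$. Each output is thus a quotient of two sums of integrals of $\hat W$, and is within a factor $\kappa^2$ of its exact value.

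With the convention $\alpha_1=\pi$ used for those estimates, $c_\nu^T$ becomes $c_\nu^{T-1}$. In terms of the relative input errors, the first-order part of $\kappa^2-1$ is then

$$2\bigl(\Delta^r_\pi+(T-1)(\Delta^r_\mu+\Delta^r_\nu)\bigr).$$

This is the bound of [12, Theorem 5] for $\pi^+$, and half of that bound for $\mu^+$ and $\nu^+$.

## 5 Density Approximation

In [12], vanishing relative error is left as an assumption. This section derives it, accounting for both sampling noise and discretization. Let $X$ and $B$ be compact boxes, and let $\pi,\mu,\nu$ be positive and continuous. We also allow $\nu$ to be a positive continuous mass function on $\mathcal O$, as it is after an exact step. As in the analysis of [12], shrinkage is switched off.

### 5.1 Samples and Trees

We use the tree-growing rule of [12]. A node is halved along its longest side if it contains at least $\sqrt N$ samples and has depth less than $L=\lfloor\frac14\log_2N\rfloor+1$. Ties go to the first coordinate. The value on a leaf is its share of the total sample weight, divided by its volume.

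Call the boxes that result from making every split down to depth $L$ *cells*. Samples in $X\times\mathcal O$ are placed in a tree on $X\times B$. In that case we keep the nonempty intersections of leaves and cells with $X\times\mathcal O$, and measure volume with counting measure on $\mathcal O$.

On each of the domains $X$, $X\times X$, $X\times B$ and $X\times\mathcal O$, the following hold:

1. There are at most $K=2^L\le2N^{1/4}$ cells. Each has volume at least a positive constant times $1/K$, and their diameters tend to 0.
2. Every state factor of a node is a union of cells of $X$. Indeed, a tree on a product cuts each copy of $X$ in the same order as a tree on $X$ does, and at most $L$ times. Hence trees, their marginals and their conditionals depend on a state only through its cell.

The input trees are grown from $N$ independent samples of weight 1 from each of $\pi(x)$, $q(x)\mu(y\mid x)$ and $q(x)\nu(b\mid x)$. Here $q$ is any positive continuous density, and $\hat\mu,\hat\nu$ are obtained by conditioning on $x$.

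Every later tree is grown from $N$ fresh samples, drawn independently as in Table 1. Drawing from $\hat\pi,\hat\alpha_t,\hat\beta_t,\hat\gamma_t$ or $\hat\xi_t$ means resampling its sample set by weight, except that $\hat\beta_T$ is uniform. The outputs are read off from the trees by (5).

**Table 1:** Sampling steps for (1)–(4), with $m(y)=\int\hat\mu(y\mid x)\,dx$.

| Tree | Draw | Sample | Weight |
|---|---|---|---|
| $\hat\alpha_1$ | $x\sim\hat\pi$ | $x$ | $\hat\nu_1(x)$ |
| $\hat\alpha_t$ | $y\sim\hat\alpha_{t-1}$, then $x\sim\hat\mu(\cdot\mid y)$ | $x$ | $\hat\nu_t(x)$ |
| $\hat\beta_t$ | $y\sim\hat\beta_{t+1}$, then $x\sim\hat\mu(y\mid\cdot)/m(y)$ | $x$ | $m(y)\hat\nu_{t+1}(y)$ |
| $\hat\gamma_t$ (one half) | $x\sim\hat\alpha_t$ | $x$ | $\hat\beta_t(x)$ |
| $\hat\gamma_t$ (other half) | $x\sim\hat\beta_t$ | $x$ | $\hat\alpha_t(x)$ |
| $\hat\xi_t$ | $x\sim\hat\alpha_t$, then $y\sim\hat\mu(\cdot\mid x)$ | $(x,y)$ | $\hat\nu_{t+1}(y)\hat\beta_{t+1}(y)$ |
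| $\hat P$ | $t<T$ uniform, then $(x,y)\sim\hat\xi_t$ | $(x,y)$ | $1$ |
| $\hat Q$ | $t\le T$ uniform, then $x\sim\hat\gamma_t$ | $(x,O_t)$ | $1$ |

A step that divides by zero may return anything. The proof below shows that this has vanishing probability.

### 5.2 Asymptotic Consistency

**Theorem 2.** *The algorithm of Section 5.1 satisfies (H). Its outputs therefore converge to the exact outputs, uniformly in probability.*

Below, "converges" means uniformly in probability, and "the past" means all earlier samples. One lemma handles every row of the table.

**Lemma 1.** *Let $g$ be positive and continuous on one of the four domains, and let $g_N$ be determined by the past and converge to $g$. Let the weighted samples $(z_i,w_i)$, $i\le N$, be independent given the past, and put $S(C)=N^{-1}\sum_i w_iI_{z_i\in C}$. Suppose that, on an event determined by the past whose probability tends to 1, the weights lie in a fixed interval $[0,\bar w]$ and*

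$$E[S(C)\mid\text{past}]=\int_Cg_N\qquad\text{for every cell }C. \tag{9}$$

*Then every cell is a leaf with probability tending to 1, and the tree converges to $g/\int g$.*

**Proof of Lemma 1.** Put $p_C=\int_Cg_N$. By property 1, we may also assume on the given event that $p_C\ge a/K$ for all cells and some constant $a>0$. Given the past, $S(C)$ has variance at most $\bar wp_C/N$. For $\eta>0$, Chebyshev's inequality and a union bound give

$$Pr\Bigl(\max_C\Bigl|\frac{S(C)}{p_C}-1\Bigr|>\eta\ \Big|\ \text{past}\Bigr)\le\frac{\bar wK^2}{aN\eta^2}\le\frac{4\bar w}{a\eta^2\sqrt N}. \tag{10}$$

Take $\eta=1/2$. With probability tending to 1, each cell contains at least $NS(C)/\bar w\ge aN^{3/4}/(4\bar w)$ samples. This eventually exceeds $\sqrt N$, so all its ancestors are split and it is a leaf.

The value of the tree on $C$ is then $S(C)/|C|$, divided by $\sum_{C'}S(C')$. The cell averages $p_C/|C|$ converge to $g$, because $g$ is uniformly continuous and the cells shrink. By (10), the values $S(C)/|C|$ converge to $g$ as well, and their integral $\sum_{C'}S(C')$ tends to $\int g$ in probability. □

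**Proof of Theorem 2.** All exact functions in (1)–(5) are positive and continuous. We show that Lemma 1 applies to each tree in turn, with $g$ a positive multiple of the corresponding exact function. For the input trees this is immediate, and it follows that $\hat\pi,\hat\mu,\hat\nu$ converge to $\pi,\mu,\nu$.

Consider a later tree. With probability tending to 1, every cell of every earlier tree is a leaf. Each earlier sample set then gives each cell the same mass as its tree does. By property 2, the weight and the cell of a new sample depend on a resampled point only through that point's cell. So in computing $E[S(C)\mid\text{past}]$, we may replace resampling by sampling from the tree.

Now multiply the sampling density by the weight in any row of Table 1, and integrate out the discarded variable. This gives (9), where $g_N$ is the corresponding right-hand side in (1)–(4), evaluated on the stored trees. For $\hat P$ and $\hat Q$ it is divided by $T-1$ and $T$, respectively.

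Sums, products and integrals over $X$ preserve uniform convergence to bounded limits. Hence $g_N$ converges to a positive multiple of the exact function, and the weights are bounded by a constant with probability tending to 1. Lemma 1 applies.

Thus each stored function and its normalized target converge to the same positive continuous function on a compact domain, so their ratio converges to 1. The number of trees does not depend on $N$, and (H) follows. □

### 5.3 Scope of the Results

**The printed pseudocode.** Step 4 of the E-step in [12, Table 1] lacks the weight $m(y)$, so it evaluates (2) with a different kernel. More seriously, its M-step draws $x$ and $y$ independently from $\gamma_t$ and $\gamma_{t+1}$, whereas the equations and the proof in [12] use $\xi_t$.

For that M-step the conclusion of the theorem fails. Take $X=B=[0,1]$, $\pi=\nu=1$, and $\mu(y\mid x)=1+2(x-\frac12)(y-\frac12)$. Then $\alpha_t=\beta_t=\gamma_t=1$ and $\mu^+=\mu$. For the printed sampler, the induction above shows that $\hat\mu^+$ converges to the constant 1. The missing weight plays no role here, since $m$ converges to 1.

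**The observation update.** Equation (17) of [12], like (5), defines a mass function on $\mathcal O$. The tree must therefore be read as assigning masses to observed values, as in Section 5.1. Its Lebesgue density at those values diverges as the cells shrink.

**Repeated iterations.** A corollary in [12] asserts almost sure convergence to a local maximum of the likelihood. A one-step estimate does not give this, and among positive continuous densities there is no local maximum in the uniform norm. To see this, put $h(b)=\max(0,1-\operatorname{dist}(b,\mathcal O))$ and, for $s>0$,

$$\tilde\nu(b\mid x)=\frac{\nu(b\mid x)\,(1+sh(b))}{1+s\int\nu(b'\mid x)h(b')\,db'}.$$

This density is within a factor $1+s$ of $\nu$. Since $h=1$ on the finite set $\mathcal O$ and $h<1$ elsewhere, $\tilde\nu(O_t\mid x)>\nu(O_t\mid x)$ for all $t$ and $x$. So the likelihood $\int W$ strictly increases, however small $s$ is.

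## 6 Related Work

The theorem, and the insight that relative error is the right quantity to control, are due to Thrun and Langford [12]. A conference version was written with Fox [13]. We know of no later proof of this theorem.

The ingredients of our argument are classical. The path representation is standard [11]. The device of bounding relative error by writing a quantity as a ratio of sums of nonnegative products was used by O'Cinneide [10] for stationary distributions of Markov chains. Chan and Darwiche [3] bound changes in conditional probabilities through ratios of joint probabilities, much as in Section 4.2.

The closest treatment of intermediate errors is that of Ihler, Fisher and Willsky [7], who model them as multiplicative factors on messages in belief propagation. Their error measure is a form of Hilbert's projective metric, which is also used in filtering [2, 8]. A proof of Theorem 1 could be assembled from those tools. It would establish how the metric behaves under products and positive kernels, solve an error recursion for the messages, and convert back to pointwise error. Identity (7) replaces these steps by a count of factors. Under mixing assumptions, recursive methods do give bounds that are uniform in $T$ [5, 8], which ours is not.

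Sampling error has its own literature. Importance weights for backward particle filters, of which $m(y)$ is a simple case, are treated by Briers, Doucet and Maskell [1]. Nguyen, Le Corff and Moulines [9] prove deviation bounds for two-filter smoothers against fixed test functions. Crisan and Míguez [4] prove uniform convergence of kernel estimates of filter densities. Our Lemma 1 is the usual consistency argument for histograms, applied conditionally. For the convergence of Monte Carlo EM over many iterations in parametric families, see Fort and Moulines [6].

## 7 Conclusion

Approximating an input, a forward density or a backward density multiplies the weight of each state path by a factor close to 1. At most $3T$ such factors meet on any path, and the rest of the iteration consists of sums and quotients. This proves the MCHMM Convergence Theorem with the explicit bound (8). For positive continuous densities on a box, Chebyshev's inequality also removes its hypothesis. The behavior of the regularized algorithm over many iterations is a separate question, which these results leave open.
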